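\documentclass[12pt]{amsart}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ds}{D_\sigma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\n}{\vec{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Mean Field Games of Controls on Rough and Non-Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

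\begin{document}

\begin{abstract}
We study second-order mean field games of controls in which players are absorbed or reflected at the boundary. For Hamiltonians with growth exponent $q\le2$, we construct weak solutions on every open set of finite measure, under Dirichlet, Neumann or mixed conditions. The coefficients need only be measurable in time and space, and the diffusion may degenerate at the boundary if the control acts through it. We assume that the state couplings are bounded and continuous, that the terminal costs form a precompact set, and that the interaction through the controls is either monotone or subject to smallness conditions. The solution is unique when all couplings are monotone. For the Laplacian on bounded $C^{1+\beta}$ domains, convex or not, and for compatible $C^{1+\beta}$ terminal costs, we obtain solutions with bounded controls. This holds for $q\le2$ under Dirichlet or Neumann conditions. It holds for $q>2$ under Neumann conditions, provided $\beta>(q-2)/(q-1)$ and the Hamiltonian and running cost are $\beta$-H\"older in space.
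\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model Nash equilibria in a continuum of interchangeable players. An equilibrium is described by a Hamilton-Jacobi (HJ) equation for the value function $u$ and a Fokker-Planck (FP) equation for the density $m$ of states. In a mean field game of controls (MFGC) the players also react to each other's actions, and the joint law $\mu$ of states and controls becomes a third unknown \cite{GPV,CL}. We consider the system
\begin{equation}\label{eq:mfgc}
\begin{cases}
-u_t-\nabla\cdot(aD_xu)+H(t,x,\sigma D_xu,\mu)=f(t,x,m), &(t,x)\in Q\\
m_t-\nabla\cdot(aD_xm)-\nabla\cdot\big(m\,\sigma D_pH(t,x,\sigma D_xu,\mu)\big)=0, &(t,x)\in Q\\
\mu=(I,-D_pH(t,\cdot,\sigma D_xu,\mu))\#m, &t\in(0,T)\\
u(T,x)=g(x,m(T)),\qquad m(0,x)=m_0(x), &x\in\Omega
\end{cases}
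\end{equation}
where $Q=(0,T)\times\Omega$, $a=\sigma(x)^2$, and $H$ grows at most like $|p|^q$.

In the absence of a boundary, Kobeissi developed two existence theories for MFGCs, one based on smallness conditions \cite{K1} and one on Lasry-Lions monotonicity \cite{K2}. More recent work deals with the master equation \cite{JM} and with the fixed-point relation for $\mu$ \cite{LLLM}. Horst and Sato \cite{HS} allow quadratic costs that are discontinuous in the state; they work on the whole space and assume that the cost separates the player's control from the law of the controls. In the presence of a boundary, absorption was studied in \cite{BS} for compact control sets, reflection in \cite{BWY} by probabilistic methods, and ergodic state constraints in \cite{GR2}. For games with no interaction through the controls, Porretta \cite{P} built a weak theory with unbounded drifts, and Osborne and Smears \cite{OS} treat nonsmooth domains for Hamiltonians that are globally Lipschitz in $p$.

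The closest work is that of Graber and Rosengartner \cite{GR}. They carry both of Kobeissi's theories over to Dirichlet conditions (for $q\le2$) and Neumann conditions (for all $q$), with constant diffusion. Their domain is of class $C^{2+\beta}$, and it must be convex in the Neumann case. They also need $D_xH$ and $m_0$ to be H\"older continuous and $g$ to be of class $C^{3+\beta}$. Their method rests on a Bernstein estimate for $D_xu$. No such estimate is available for a room containing a polygonal obstacle, or for reflecting walls with an absorbing door, since in these domains even the heat equation has solutions with unbounded gradient.

The purpose of this article is to remove the geometric hypotheses when $q\le2$, and to remove convexity for every $q$. Our results are as follows. In each of them $f$ and $g$ are bounded and continuous in $m\in L^1$, and the range of $g$ is precompact in $L^1$.
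\begin{enumerate}
\item For $q\le2$, System \eqref{eq:mfgc} has a weak solution on every open set of finite measure, with Dirichlet, Neumann or mixed conditions (Theorem \ref{thm:rough}). No continuity of $H$ in $(t,x)$ is required, $m_0$ is only integrable, and $\sigma$ is bounded, measurable and locally uniformly elliptic. On the interaction through the controls we assume unique solvability of the fixed-point relation and one energy inequality. Both the monotone and the smallness hypotheses of \cite{GR} imply these (Proposition \ref{prop:regimes}). The theorem fails for $q>2$ (Remark \ref{rem:sharp}).
\item Let $\sigma=I$, let $\Omega$ be a bounded $C^{1+\beta}$ domain, and let $g$ be bounded in $C^{1+\beta}$ and satisfy the boundary condition. Under the same structural assumptions, there is a solution with H\"older continuous gradient and bounded controls (Theorem \ref{thm:regular}). For $q\le2$ this covers Dirichlet and Neumann conditions, with $H$ still only measurable in $(t,x)$. For $q>2$ it covers Neumann conditions, if $\beta>\frac{q-2}{q-1}$, $H$ is coercive, and $H,f$ are $\beta$-H\"older in $x$.
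\item If the Lagrangian, $f$ and $g$ are monotone, the solutions in (1) and (2) are unique (Theorem \ref{thm:unique}).
\end{enumerate}
As a consequence we obtain well-posedness for a class of invariance constraints (Corollary \ref{cor:inv}).

In two respects our hypotheses are stronger than those of \cite{GR}. Since the controls in (1) may be unbounded, we impose our conditions on $H$ for all measures with finite $q'$-moment. Since $m$ is only integrable, we take $f,g$ continuous in $L^1$ instead of $L^2$. We do not revisit the Schauder estimates or the short-time uniqueness theorem of \cite{GR}.

The main difficulty in (1) is that the $q'$-moment of $\mu(t)$, which enters $H$ at the critical order, is a priori only integrable in time. We show that it cannot concentrate (Proposition \ref{prop:noconc}), and we replace the gradient bound by uniform integrability of $m|\sigma D_xu|^2$ (Lemma \ref{lem:fp}). Several tools are borrowed. Comparing an equilibrium with a simple competitor comes from \cite{K2}. Renormalization and duality for the FP equation follow the spirit of \cite{P,PR}, and Lemma \ref{lem:stab} is a version of an estimate in \cite{BRS}. Exponential test functions for strong convergence of gradients come from \cite{BMP,Kob}. For $q>2$ we combine the Ishii-Lions method \cite{IL}, used for Neumann problems in \cite{BDL}, with the weak Bernstein method \cite{B}.

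After some preliminaries, we treat arbitrary domains in Section \ref{sec:rough} and $C^{1+\beta}$ domains in Section \ref{sec:regular}. Uniqueness is proved in Section \ref{sec:unique}, and Section \ref{sec:inv} concerns invariance constraints.

\subsection{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^n$ is open with $0<|\Omega|<\infty$, $q\in(1,\infty)$ and $q'=q/(q-1)$. The matrix $\sigma\in L^\infty(\Omega)^{n\times n}$ is symmetric, and for every compact $K\subset\Omega$ there is $\nu_K>0$ with $\sigma\ge\nu_KI$ on $K$. We write $\Ds v=\sigma D_xv$ and introduce the Hilbert space
$$H^1_\sigma=\{v\in H^1_{loc}(\Omega): v,\ \Ds v\in L^2(\Omega)\}.$$
The boundary condition is encoded in a closed subspace $V\subset H^1_\sigma$. We require that $C_c^\infty(\Omega)\subset V$, and that $F(v)\in V$ whenever $v\in V$ and $F$ is Lipschitz with $F(0)=0$. The closure of $C_c^\infty(\Omega)$ gives Dirichlet conditions, and $H^1_\sigma$ gives Neumann conditions. The closure of the functions vanishing near a given closed subset of $\partial\Omega$ gives mixed conditions. Define $A:V\to V'$ and $\cP$ by
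$$\langle Av,w\rangle=\int_\Omega \Ds v\cdot\Ds w,\qquad \cP\phi=-\phi_t+A\phi.$$

Let $\fD\subset L^1(\Omega)$ consist of the densities $\rho\ge0$ with $\int\rho\le1$; when $1\in V$ we require $\int\rho=1$. For a measure $\mu$ on $\Omega\times\R^n$, put
$$\Lambda_r(\mu)=\Big(\int|\alpha|^r\,d\mu(x,\alpha)\Big)^{1/r},\qquad \Lambda=\Lambda_{q'},\qquad \kappa(\mu)=1+\Lambda(\mu)^{q'}.$$
Let $\fM$ be the set of measures with first marginal in $\fD$ and $\Lambda(\mu)<\infty$. Convergence in $\fM$ means narrow convergence, together with convergence of $\Lambda$ and $L^1$ convergence of the first marginals. This makes $\fM$ a Polish space.

Let $\cW(s,t)$ be the space of bounded $\phi\in L^2(s,t;V)$ with $\phi_t\in L^2(s,t;V')+L^1((s,t)\times\Omega)$, where $\phi_t$ acts on $V\cap L^\infty$. Mollification in time shows that $\cW(s,t)\subset C([s,t];L^2)$ and gives the usual rules
\begin{gather*}
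\frac{d}{dt}\int_\Omega\phi\psi=\langle\phi_t,\psi\rangle+\langle\psi_t,\phi\rangle,\qquad F(\phi)\in\cW,\quad\langle F(\phi)_t,\zeta\rangle=\langle\phi_t,F'(\phi)\zeta\rangle,\\
\frac{d}{dt}\int_\Omega G(\phi-c)=\langle\phi_t,G'(\phi-c)\rangle-c'\int_\Omega G'(\phi-c).
\end{gather*}
Here $F\in C^2$ with $F(0)=0$, $c=c(t)$ is absolutely continuous, and $G'$ is locally Lipschitz with $G'(-c(t))=0$. For unbounded $\phi\in L^2(V)$ with $\phi_t\in L^2(V')$, the chain rules hold if $F'$ has compact support and $G'$ is Lipschitz.

For bounded $b,h,\phi(t)$, Lions' theorem gives a unique variational solution of $\cP\phi-b\cdot\Ds\phi=h$ on $(s,t)$. Testing with $(\pm\phi-c)_+$ gives the maximum principle
\begin{equation}\label{eq:mp}
\|\phi(s)\|_\infty\le\|\phi(t)\|_\infty+\int_s^t\|h(\tau)\|_\infty\,d\tau .
\end{equation}
Likewise, for bounded $\alpha$ and $m_0\in L^2$, there is a unique variational solution of
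\begin{equation}\label{eq:var}
\langle m_t,\zeta\rangle+\int_\Omega(\Ds m-m\alpha)\cdot\Ds\zeta=0\quad(\zeta\in V),\qquad m(0)=m_0 .
\end{equation}
The solution operator preserves positivity. By duality with \eqref{eq:mp} it is an $L^1$ contraction, and it preserves mass if $1\in V$. It therefore extends to $m_0\in\fD$. We denote the resulting element of $C([0,T];\fD)$ by $m[\alpha]$. It is the increasing limit of the solutions with data $\min(m_0,j)$.

We use the Aubin-Lions lemma in the following form \cite[Corollary 4]{S}. If $X\subset\subset B\subset Y$ and $1\le r<\infty$, then a set bounded in $L^r(0,T;X)$, with time derivatives bounded in $L^1(0,T;Y)$, is precompact in $L^r(0,T;B)$. Solutions will come from the continuation form of Schauder's theorem \cite{Br}.

\begin{theorem}[Leray-Schauder, Browder]\label{thm:browder}
Let $\mathcal C$ be a nonempty closed convex subset of a Banach space, and let $\mathcal T:[0,1]\times\mathcal C\to\mathcal C$ be continuous with precompact range. Then $\{(\lambda,z):\mathcal T(\lambda,z)=z\}$ has a connected subset meeting both $\{0\}\times\mathcal C$ and $\{1\}\times\mathcal C$.
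\end{theorem}

Finally, $\pi_k$ is the projection of $\R^n$ onto $\{|p|\le k\}$. A \emph{modulus} is a nondecreasing function $\omega$ with $\omega(0+)=0$. Constants $c,C>0$ depend only on the data.

\subsection{The System of PDE}

As in \cite{PR,GR}, we interpret the FP equation by duality. We call $\phi\in\cW(s,t)$ a \emph{test function} if $\cP\phi$ is a function and
\begin{equation}\label{eq:test}
|\phi|\le K,\qquad|\cP\phi|\le K|\Ds\phi|^2+\xi(\tau)
\end{equation}
for some constant $K$ and some nonnegative $\xi\in L^1(s,t)$. Solutions of linear backward equations with bounded data are test functions. If $\phi$ is a test function and $N>0$, then so is $e^{N\phi}-1$, because
\begin{equation}\label{eq:exp}
\cP(e^{N\phi}-1)=e^{N\phi}\big(N\cP\phi-N^2|\Ds\phi|^2\big).
\end{equation}

\begin{definition}\label{def:fp}
We say that $m\in C([0,T];\fD)$ solves the FP equation with drift $\alpha$ if $m(0)=m_0$, $m|\alpha|^2\in L^1(Q)$, and every test function $\phi$ on every interval $(s,t)\subset(0,T)$ satisfies $m|\Ds\phi|^2\in L^1$ and
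\begin{equation}\label{eq:dual}
\int_\Omega m(s)\phi(s)=\int_\Omega m(t)\phi(t)+\int_s^t\!\!\int_\Omega m\,(\cP\phi-\alpha\cdot\Ds\phi).
\end{equation}
\end{definition}

For bounded $\alpha$, Lemmas \ref{lem:fp} and \ref{lem:stab} show that the only such solution is $m[\alpha]$. If $a$ is locally Lipschitz, then functions in $C_c^\infty(Q)$ are test functions, so $m$ is also a distributional solution.

\begin{definition}\label{def:sol}
A triple $(u,m,\mu)$ is a weak solution of \eqref{eq:mfgc} if
\begin{enumerate}
\item $\mu:[0,T]\to\fM$ is measurable and $\int_0^T\kappa(\mu(t))\,dt<\infty$;
\item $u\in\cW(0,T)$, $\cP u+H(t,x,\Ds u,\mu)=f(t,x,m)$, and $u(T)=g(\cdot,m(T))$;
\item $m$ solves the FP equation with drift $\alpha=-D_pH(t,x,\Ds u,\mu)$;
\item $\mu(t)=(I,\alpha(t,\cdot))\#m(t)$ for a.e.\ $t$.
\end{enumerate}
When $q>2$ we also require $\Ds u\in L^\infty(Q)$.
\end{definition}

\section{Boundary Conditions on Arbitrary Domains}\label{sec:rough}

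\subsection{Assumptions}

We write $\ell=p\cdot D_pH-H$ for the running cost of the optimal control. Given $t\in[0,T]$, $\rho\in\fD$ and a measurable field $p:\Omega\to\R^n$, the fixed-point relation reads
\begin{equation}\label{eq:static}
\mu=(I,-D_pH(t,\cdot,p(\cdot),\mu))\#\rho .
\end{equation}

\begin{assumption}\label{A:H}
$H:[0,T]\times\Omega\times\R^n\times\fM\to\R$ is Borel, and it is convex and differentiable in $p$. For each $(t,x)$, both $H$ and $D_pH$ are continuous in $(p,\mu)$. Moreover,
$$|H(t,x,0,\mu)|\le C_0\kappa(\mu),\qquad|D_pH(t,x,p,\mu)|\le C_0(1+|p|^{q-1}+\Lambda(\mu)).$$
\end{assumption}

\begin{assumption}\label{A:data}
$m_0\in\fD$ and $|f|,|g|\le C_0$. As maps into $L^1(\Omega)$, $f(t,\cdot,\rho)$ and $g(\cdot,\rho)$ are measurable in $t$ and continuous in $\rho\in\fD$. The set $\{g(\cdot,\rho):\rho\in\fD\}$ is precompact in $L^1(\Omega)$.
\end{assumption}

\begin{assumption}\label{A:static}
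If $\int|p|^q\rho<\infty$, then \eqref{eq:static} has at most one solution in $\fM$. If $p$ is bounded, it has one.
\end{assumption}

\begin{assumption}\label{A:energy}
If $p$ is bounded and $\mu$ solves \eqref{eq:static}, then for every $\tilde\rho\in\fD$,
$$\int_\Omega\ell(t,x,p(x),\mu)\rho\,dx+\int_\Omega H(t,x,0,\mu)\tilde\rho\,dx\ge C_0^{-1}\kappa(\mu)-C_0 .$$
\end{assumption}

By A\ref{A:H} and Young's inequality,
\begin{equation}\label{eq:growth}
|H|+|\ell|+|D_pH|^{q'}\le C(|p|^q+\kappa(\mu)).
\end{equation}
In particular, the component $u$ of a weak solution is a test function.

Assumptions A\ref{A:static}-\ref{A:energy} are what we retain from the two settings of \cite{GR}. The structural hypotheses of those settings are the following.

\begin{assumption}[Monotone coupling]\label{A:mono}
$H(t,x,p,\mu)=\sup_\alpha\{-p\cdot\alpha-L(t,x,\alpha,\mu)\}$, where $L$ is Borel, continuous in $(\alpha,\mu)$ and strictly convex in $\alpha$. For all $\mu,\mu_1,\mu_2\in\fM$,
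\begin{gather*}
C_0^{-1}|\alpha|^{q'}-C_0\kappa(\mu)\le L(t,x,\alpha,\mu)\le C_0(|\alpha|^{q'}+\kappa(\mu)),\\
\int\big(L(t,x,\alpha,\mu_1)-L(t,x,\alpha,\mu_2)\big)\,d(\mu_1-\mu_2)(x,\alpha)\ge0 .
\end{gather*}
\end{assumption}

\begin{assumption}[Non-monotone coupling]\label{A:small}
A\ref{A:H} holds, and there are $q_0\in[1,q']$, $\lambda_0,L_1\in(0,1)$, $\lambda_1,\lambda_2\ge0$ and $C_1>0$ with $\lambda_1+C_1\lambda_2<((1-\lambda_0)/C_1)^{q'}$ such that
\begin{gather*}
|D_pH|\le C_1(1+|p|^{q-1})+\lambda_0\Lambda_{q_0}(\mu),\qquad|H(t,x,0,\mu)|\le\lambda_2\Lambda_{q_0}(\mu)^{q'}+C_1,\\
\ell\ge C_1^{-1}\big(|p|^q-\lambda_1\Lambda_{q_0}(\mu)^{q'}\big)-C_1,\\
|D_pH(t,x,p,(I,\alpha_1)\#\rho)-D_pH(t,x,p,(I,\alpha_2)\#\rho)|\le L_1\|\alpha_1-\alpha_2\|_{L^{q_0}(\rho)}
\end{gather*}
for all $\rho\in\fD$ and $\alpha_1,\alpha_2\in L^{q'}(\rho)$.
\end{assumption}

\subsection{Fixed-Point Relation in $\mu$}

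\begin{proposition}\label{prop:regimes}
After enlarging $C_0$, each of A\ref{A:mono} and A\ref{A:small} implies A\ref{A:H}, A\ref{A:static}, A\ref{A:energy} and the coercivity condition
\begin{equation}\label{eq:coer}
\ell(t,x,p,\mu)\ge C_0^{-1}|p|^q-C_0\kappa(\mu).
\end{equation}
\end{proposition}

\begin{proof}
We suppress $t$, and $x$ where possible. Assume A\ref{A:mono}. The maximizer $\alpha^*(p,\mu)=-D_pH(p,\mu)$ is unique, and $L(\alpha^*)+p\cdot\alpha^*\le L(0)$. Hence $|\alpha^*|^{q'}\le C(|p|^q+\kappa(\mu))$, the maximizer is continuous in $(p,\mu)$, and A\ref{A:H} follows. Since $-p$ is a subgradient of $L$ at $\alpha^*$, the growth bounds give $|p|^q\le C(|\alpha^*|^{q'}+\kappa(\mu))$. As $\ell=L(\alpha^*)$, this proves \eqref{eq:coer}.

Applying monotonicity to $\mu$ and $\tilde\mu=\tilde\rho\otimes\delta_0$, we find
\begin{equation}\label{eq:compare}
\int L(\alpha,\mu)\,d\mu-\int_\Omega L(0,\mu)\tilde\rho\ge\int L(\alpha,\tilde\mu)\,d(\mu-\tilde\mu)\ge C_0^{-1}\Lambda(\mu)^{q'}-2C_0 .
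\end{equation}
Because $H(0,\mu)\ge-L(0,\mu)$, this gives A\ref{A:energy}.

Let $\mu_i=(I,\alpha_i)\#\rho$, $i=1,2$, solve \eqref{eq:static}. Then
$$L(\alpha_i,\mu_i)+p\cdot\alpha_i\le L(\alpha_j,\mu_i)+p\cdot\alpha_j,$$
with strict inequality where $\alpha_i\ne\alpha_j$. Adding the two inequalities and integrating against $\rho$ contradicts monotonicity unless $\mu_1=\mu_2$.

Now let $p$ be bounded. The measures with first marginal $\rho$ and support in $\{|\alpha|\le R\}$ form a compact convex set. By Schauder's theorem, $\mu\mapsto(I,\pi_R\alpha^*(p,\mu))\#\rho$ has a fixed point in it. The control $\alpha=\pi_R\alpha^*$ lies on the segment $[0,\alpha^*]$, so $L(\alpha,\mu)+p\cdot\alpha\le L(0,\mu)$ by convexity. Then \eqref{eq:compare} with $\tilde\rho=\rho$ yields
$$C_0^{-1}\Lambda(\mu)^{q'}\le2C_0+\|p\|_\infty\Lambda(\mu).$$
Thus $\alpha^*$ is bounded independently of $R$, and $\mu$ solves \eqref{eq:static} for large $R$.

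Assume instead A\ref{A:small}. Then \eqref{eq:coer} is immediate. The map $\alpha\mapsto-D_pH(p,(I,\alpha)\#\rho)$ is a contraction on $L^{q'}(\rho)$, which gives A\ref{A:static}. With $Z=\|p\|_{L^q(\rho)}$, the fixed point satisfies
$$\Lambda_{q_0}(\mu)\le\Lambda(\mu)\le\frac{C_1}{1-\lambda_0}(1+Z^{q-1}).$$
The left side in A\ref{A:energy} is therefore at least $C_1^{-1}(Z^q-\theta(1+Z^{q-1})^{q'})-2C_1$ for some $\theta<1$. This is at least $cZ^q-C\ge c'\kappa(\mu)-C'$.
\end{proof}

For the rest of this section we assume A\ref{A:H}-\ref{A:energy}. We write $\bar\mu(t,\rho,p)$ for the solution of \eqref{eq:static}.

\begin{lemma}\label{lem:static}
\begin{enumerate}
\item If $p$ is bounded, then $\kappa(\bar\mu(t,\rho,p))\le C(1+\int|p|^q\rho)$.
\item Let $\rho_j\to\rho$ in $\fD$, and let $p_j$ be bounded fields converging a.e.\ to $p$. If $\rho_j|p_j|^q$ is uniformly integrable, then $\bar\mu(t,\rho,p)$ exists and is the limit of $\bar\mu(t,\rho_j,p_j)$ in $\fM$.
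\end{enumerate}
\end{lemma}

\begin{proof}
By convexity,
$$\ell(p)+H(0)\le p\cdot(D_pH(p)-D_pH(0))\le C|p|(1+|p|^{q-1}+\Lambda(\mu)).$$
Part (1) follows from A\ref{A:energy} with $\tilde\rho=\rho$ and Young's inequality.

For (2), write $\bar\mu(t,\rho_j,p_j)=(I,\alpha_j)\#\rho_j$. By (1) and \eqref{eq:growth}, $|\alpha_j|^{q'}\le C(1+|p_j|^q)$ with $C$ independent of $j$. So $\rho_j|\alpha_j|^{q'}$ is uniformly integrable, and $\sup_j|\{|\alpha_j|>R\}|\to0$ as $R\to\infty$. The measures are therefore precompact in $\fM$. Along a subsequence with limit $\mu$, A\ref{A:H} gives $\alpha_j\to-D_pH(t,\cdot,p,\mu)$ a.e. Hence $\mu$ solves \eqref{eq:static}, and A\ref{A:static} identifies the limit.
\end{proof}

If $\rho$ and $p$ depend measurably on time, then so does $\bar\mu(t,\rho(t),p(t))$. Indeed, for Borel representatives its graph is Borel, and a map between Polish spaces with Borel graph is Borel.

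\subsection{Estimates for $m$}

For $M\ge1$, fix $\Phi_M\in C^2([0,\infty))$ with $\Phi_M(0)=\Phi_M'(0)=0$ such that $\Phi_M''$ has compact support in $(M,\infty)$, has integral $1$, and satisfies $0\le r\Phi_M''(r)\le1/M$. This is possible because $\int^\infty dr/r$ diverges. Then
\begin{equation}\label{eq:Phi}
0\le\Phi_M(r)\le r\mathbf 1_{r>M},\qquad 0\le r\Phi_M'(r)-\Phi_M(r)\le r/M,\qquad r\le\Phi_M(r)+C_M .
\end{equation}

\begin{lemma}\label{lem:fp}
Let $\alpha$ be bounded. Then $m=m[\alpha]$ solves the FP equation with drift $\alpha$. If $\phi$ satisfies \eqref{eq:test} on $(s,t)$, then, with integrals taken over $(s,t)\times\Omega$,
\begin{equation}\label{eq:weighted}
\iint m|\Ds\phi|^2\le C_K\Big(1+\|\xi\|_{L^1}+\iint m|\alpha|^2\Big).
\end{equation}
If moreover $|\cP\phi-\alpha\cdot\Ds\phi|\le K|\Ds\phi|^2+G$ with $G\ge0$, then
\begin{equation}\label{eq:tail}
\iint\Phi_M(m)|\Ds\phi|^2\le C_K\Big(\int_\Omega\Phi_M(m(s))+\iint\Phi_M(m)G+\frac1M\iint m\big(|\alpha|^2+|\Ds\phi|^2\big)\Big).
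\end{equation}
The constant $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
By monotone convergence it suffices to consider \eqref{eq:var} with bounded $m_0\ge0$ of mass at most $1$. Put $J=\Ds m-m\alpha\in L^2(Q)$. Let $\psi$ be a test function, and let $S\in C^2([0,\infty))$ have $S(0)=0$ and $S'$ compactly supported. The product and chain rules give
\begin{equation}\label{eq:ren}
\Big[\int_\Omega S(m)\psi\Big]_s^t=\iint\Big(-S(m)\cP\psi+mS'(m)\,\alpha\cdot\Ds\psi-S''(m)\psi\,J\cdot\Ds m\Big).
\end{equation}

Take $S_j(r)=jS_1(r/j)$, where $S_1$ is concave and nondecreasing, equal to $r$ on $[0,1]$, and constant on $[2,\infty)$. Then $0\le rS_j'\le S_j\le r$ and $|S_j''|\le C/j$. In particular the last term of \eqref{eq:ren} tends to $0$ as $j\to\infty$. For $\psi=e^{N\phi}-1$ with $N=K+2$, formula \eqref{eq:exp} gives
$$-\cP\psi-|\alpha||\Ds\psi|\ge Ne^{N\phi}\big(|\Ds\phi|^2-\xi-|\alpha|^2\big).$$
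We insert this in \eqref{eq:ren} and use Fatou's lemma to obtain \eqref{eq:weighted}. Taking $\psi=\phi$ and using dominated convergence then gives \eqref{eq:dual}.

Thus \eqref{eq:ren} holds for $S(r)=r$ as well as for $S(r)=r-\Phi_M(r)$, and hence for $S=\Phi_M$. For $S=\Phi_M$ it also holds when $\psi$ is constant, because $\Phi_M'(m)\in L^2(V)$. We may therefore take $\psi=e^{NK}-e^{N\phi}\ge0$ with $N=K+1$. For this choice,
$$\cP\psi-\alpha\cdot\Ds\psi\ge Ne^{N\phi}\big(|\Ds\phi|^2-G\big).$$
Since $-J\cdot\Ds m\le m^2|\alpha|^2$, \eqref{eq:ren} and \eqref{eq:Phi} yield
$$\iint\Phi_M(m)\big(\cP\psi-\alpha\cdot\Ds\psi\big)\le\int_\Omega\Phi_M(m(s))\psi(s)+\frac1M\iint m\big(|\alpha||\Ds\psi|+\psi|\alpha|^2\big).$$
This implies \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $m$ solve the FP equation with drift $\alpha$. Let $b$ be bounded, and let $\tilde m$ be the solution of \eqref{eq:var} with drift $b$, started from $m(s)$ at time $s$. Then for $t>s$,
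$$\|m(t)-\tilde m(t)\|_{L^1}^2\le C\int_s^t\!\!\int_\Omega m|\alpha-b|^2 .$$
In particular, the FP equation has at most one solution for each drift $\alpha$.
\end{lemma}

\begin{proof}
Denote the integral by $\delta$. We may assume $\delta\le1$, since the left side is at most $4$. Solve $\cP\phi=b\cdot\Ds\phi$ with $\phi(t)=\operatorname{sign}(m(t)-\tilde m(t))$, so that $|\phi|\le1$. Applying \eqref{eq:dual} to $e^\phi-1$ gives
$$\iint me^\phi|\Ds\phi|^2\le2e+\iint me^\phi|\alpha-b||\Ds\phi|.$$
Hence $\iint m|\Ds\phi|^2\le C$. Applying \eqref{eq:dual} to $\phi$, for both $m$ and $\tilde m$, gives
$$\|m(t)-\tilde m(t)\|_{L^1}=\iint m(\alpha-b)\cdot\Ds\phi\le C\delta^{1/2}.$$
Taking $s=0$ and $b=\pi_k\alpha$ shows that any solution equals $\lim_k m[\pi_k\alpha]$.
\end{proof}

\begin{lemma}\label{lem:compact}
Consider a family of solutions $m=m[\alpha]$, each with a bounded drift, such that $\iint_Qm|\alpha|^2$ is uniformly bounded.
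\begin{enumerate}
\item The densities $m(t)$ are uniformly integrable, uniformly in $t$.
\item For each $\zeta\in L^\infty(\Omega)$, the functions $t\mapsto\int m(t)\zeta$ are equicontinuous.
\item If $\int_s^t\int_\Omega m|\alpha|^2\le\omega(t-s)$ for a common modulus $\omega$, then the family is precompact in $C([0,T];L^1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $m_0$ by $\min(m_0,j)$ decreases $m$ and changes it by at most $\|(m_0-j)_+\|_{L^1}$ in $C([0,T];L^1)$. We may thus assume that $m_0$ is bounded. Testing \eqref{eq:var} with $\log(1+m)$ gives a uniform bound for
$$\sup_t\int_\Omega m\log(1+m)+\iint_Q\frac{|\Ds m|^2}{1+m}.$$
This proves (1). It also shows that $\Ds m$, like $m\alpha$, is bounded in $L^2(0,T;L^1)$. Hence (2) holds for $\zeta\in C_c^\infty(\Omega)$, and by (1) it holds for all bounded $\zeta$.

The Aubin-Lions lemma on balls $B\subset\subset\Omega$, combined with (1), gives precompactness in $L^1(Q)$. So every sequence $m_j$ has a subsequence converging in $L^1(\Omega)$ at $s=0$ and at a.e.\ time $s$. By Lemma \ref{lem:stab} with $b=0$ and the contraction property,
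$$\|m_i(t)-m_j(t)\|_{L^1}\le\|m_i(s)-m_j(s)\|_{L^1}+C\omega(t-s)^{1/2}\qquad(s\le t).$$
Choosing finitely many such times $s$ shows that the subsequence is uniformly Cauchy.
\end{proof}

\subsection{A Priori Estimates}\label{sec:apriori}

For $k\ge1$ and $\lambda\in[0,1]$, we consider the parametrized system
\begin{equation}\label{eq:param}
\begin{cases}
\cP u-\lambda\alpha\cdot\Ds u=\lambda\big(\ell(t,x,p,\mu)+f(t,x,m)\big),\qquad u(T)=\lambda g(\cdot,m(T)),\\
m=m[\lambda\alpha],\qquad\alpha=-D_pH(t,x,p,\mu),\\
\mu(t)=\bar\mu(t,m(t),p(t)),\qquad p=\pi_k\Ds u .
\end{cases}
\end{equation}
We abbreviate $\kappa(t)=\kappa(\mu(t))$. By Lemma \ref{lem:static}, $\kappa$, $\alpha$ and $\ell$ are bounded by a constant depending on $k$. The first equation can be written as
$$\cP u+\lambda H_k=\lambda f,\qquad H_k:=H(t,x,p,\mu)+D_pH(t,x,p,\mu)\cdot(\Ds u-p).$$
Thus a solution with $\lambda=1$ and $|\Ds u|\le k$ is a weak solution of \eqref{eq:mfgc}. Since $\Ds u=\theta p$ with $\theta\ge1$, convexity of $H$ along the ray through $p$ gives
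\begin{equation}\label{eq:ray}
H_k\ge H(t,x,0,\mu)+D_pH(t,x,0,\mu)\cdot\Ds u .
\end{equation}

\begin{lemma}\label{lem:branch}
For each $k$ there is a set of triples $(\lambda,p,m)$ arising from solutions of \eqref{eq:param} that is connected in $[0,1]\times L^2(Q)^n\times C([0,T];L^1)$ and contains points with $\lambda=0$ and $\lambda=1$.
\end{lemma}

\begin{proof}
Let $\mathcal C=\{p\in L^2(Q)^n:|p|\le k\}\times C([0,T];\fD)$. Given $\lambda$ and $(p,\rho)\in\mathcal C$, put $\mu(t)=\bar\mu(t,\rho(t),p(t))$. Define $\alpha$, then $m$, then $u$ by the first two lines of \eqref{eq:param}, and set $\mathcal T(\lambda,p,\rho)=(\pi_k\Ds u,m)$.

Along a convergent sequence of arguments, pass to a subsequence for which $p$ converges a.e. By Lemma \ref{lem:static}, $\alpha$ and $\ell$ converge boundedly a.e. Then $m$ converges by Lemma \ref{lem:stab}, and $u$ converges in $L^2(V)$ by A\ref{A:data} and the linear energy estimate. So $\mathcal T$ is continuous.

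The component $m$ ranges over a precompact set by Lemma \ref{lem:compact}. The functions $u$ are bounded in $L^\infty\cap L^2(V)$, and $\cP u$ is bounded in $L^2(Q)$. They are therefore precompact in $L^2(Q)$, by the Aubin-Lions lemma on balls and the finiteness of $|\Omega|$. The terminal values are precompact in $L^2(\Omega)$ by A\ref{A:data}. The inequality
$$\iint_Q|\Ds w|^2\le\tfrac12\|w(T)\|_{L^2}^2+\iint_Qw\,\cP w,$$
applied to differences, gives precompactness of $\Ds u$ in $L^2(Q)$. Theorem \ref{thm:browder} now applies.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $(u,m,\mu)$ solve \eqref{eq:param} with $\lambda>0$, and let $0\le s<t\le T$. Put $\tilde m=m[\lambda\tilde\alpha]$, where $\tilde\alpha=\alpha$ before time $s$ and $\tilde\alpha=-D_pH(\cdot,\cdot,0,\mu)$ afterwards. Then
\begin{equation}\label{eq:window}
\lambda\int_s^t\kappa\le C\lambda(t-s)+C_0\int_\Omega u(t)\big(\tilde m(t)-m(t)\big).
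\end{equation}
Moreover, $\int_0^T\kappa\le C$ and $\|u\|_\infty\le C$, with $C$ independent of $k$ and $\lambda$.
\end{lemma}

\begin{proof}
We have $\tilde m(s)=m(s)$. We apply \eqref{eq:dual} with $\phi=u$ to $m$ and to $\tilde m$, using \eqref{eq:ray} in the second case:
$$\int_\Omega m(t)u(t)+\lambda\iint m(\ell+f)=\int_\Omega m(s)u(s)\le\int_\Omega\tilde m(t)u(t)+\lambda\iint\tilde m\big(f-H(\cdot,\cdot,0,\mu)\big).$$
Now \eqref{eq:window} follows from A\ref{A:energy}. Taking $s=0$ and $t=T$, where $|u(T)|\le\lambda C_0$, bounds $\int_0^T\kappa$.

Finally, $H_k=H(t,x,0,\mu)-b\cdot\Ds u$ for some bounded field $b$. Hence \eqref{eq:mp} gives $\|u\|_\infty\le C(1+\int_0^T\kappa)$.
\end{proof}

Suppose now that $q\le2$, so that $q'\ge2$. Then A\ref{A:H} gives, uniformly in $k$ and $\lambda$,
\begin{equation}\label{eq:quad}
|\cP u|\le C\big(|\Ds u|^2+\lambda\kappa\big),\qquad|H_k|+|\ell|+|\alpha|^2\le C\big(|\Ds u|^2+\kappa\big).
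\end{equation}
Also $\int_\Omega m|\alpha|^2\le\kappa$ and $\int_\Omega\tilde m|\tilde\alpha|^2\le C\kappa$, so Lemma \ref{lem:compact}(1)-(2) applies to all the densities $m$ and $\tilde m$. Testing the equation with $\sinh(Nu)$ for large $N$ bounds $\Ds u$ in $L^2(Q)$, and hence $\cP u$ in $L^1(Q)$. By the Aubin-Lions lemma and A\ref{A:data}, every sequence of solutions has a subsequence such that
\begin{equation}\label{eq:conv}
u_j\to u\ \text{ a.e.\ and weakly in }L^2(V),\qquad u_j(t)\to u(t)\ \text{ in }L^2(\Omega)\text{ for }t\in\cG,
\end{equation}
where $\cG\subset(0,T]$ has full measure and contains $T$.

\begin{proposition}\label{prop:noconc}
Let $q\le2$. There is a modulus $\omega$, independent of $k$ and $\lambda$, such that all solutions of \eqref{eq:param} satisfy $\lambda\int_s^t\kappa\le\omega(t-s)$.
\end{proposition}

\begin{proof}
Otherwise there are $\delta>0$, a sequence of solutions, and times $s_j<t_j$ converging to a common limit $t_0$, such that $\lambda_j\int_{s_j}^{t_j}\kappa_j\ge\delta$. We may assume \eqref{eq:conv}, and that the measures $\|\cP u_j(t)\|_{L^1}\,dt$ converge weakly to a finite measure $\vartheta$ on $[0,T]$.

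Suppose $t_0<T$. We claim that $u(t)$ has a strong limit $\zeta$ in $L^2(\Omega)$ as $t\downarrow t_0$ within $\cG$. Fix $t^*\in\cG$ with $t^*>t_0$, and solve $\cP v=0$ with $v(t^*)=u(t^*)$. Testing the equation for the bounded function $u_j-v$ with itself gives
$$\|u_j(t)-v(t)\|_{L^2}^2\le\|u_j(t^*)-u(t^*)\|_{L^2}^2+C\int_t^{t^*}\|\cP u_j\|_{L^1}.$$
Therefore $\|u(t)-v(t)\|_{L^2}^2\le C\vartheta((t_0,t^*])$ for $t\in\cG\cap(t_0,t^*)$. The function $v$ is continuous in $L^2$, and $\vartheta((t_0,t^*])\to0$ as $t^*\downarrow t_0$. The claim follows by the Cauchy criterion.

Fix $t\in\cG$ with $t>t_0$. For large $j$, inequality \eqref{eq:window} on $(s_j,t)$ gives
$$\delta\le C(t-s_j)+C_0\int_\Omega(u_j(t)-\zeta)(\tilde m_j-m_j)(t)+C_0\int_\Omega\zeta\,(\tilde m_j-m_j)(t).$$
Let $j\to\infty$ and then $t\downarrow t_0$. The first integral tends to $0$ by Lemma \ref{lem:compact}(1), since $u_j(t)-\zeta$ is uniformly bounded and becomes small in $L^2$. The second tends to $0$ by Lemma \ref{lem:compact}(2), since $\tilde m_j(s_j)=m_j(s_j)$. This is a contradiction.

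If $t_0=T$, we reach the same contradiction with $t=T$ and $\zeta=u(T)$.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{thm:rough}
Let $\Omega$ be any open set of finite measure, and let $\sigma$ and $V$ be as in Section \ref{sec:prelim}. Assume A\ref{A:H}-\ref{A:energy} with $1<q\le2$. Then \eqref{eq:mfgc} has a weak solution. In particular, this is the case for $1<q\le2$ under A\ref{A:data} together with either A\ref{A:mono} or A\ref{A:small}.
\end{theorem}

\begin{proof}
Let $(u_k,m_k,\mu_k)$ solve \eqref{eq:param} with $\lambda=1$, as provided by Lemma \ref{lem:branch}. We pass to subsequences without relabeling. We may assume \eqref{eq:conv}. By Proposition \ref{prop:noconc} and Lemma \ref{lem:compact}(3), we may also assume $m_k\to m$ in $C([0,T];L^1)$.

\textit{Strong convergence of the gradients:}
Let $w=u_k-u_j$. By \eqref{eq:quad}, for some constant $C_2$,
$$|\cP w|\le C_2\big(|\Ds w|^2+|\Ds u_k|^2+\kappa_k+\kappa_j\big).$$
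Put $N=8C_2+2$ and $Y(t)=N^{-1}\int_\Omega(\cosh Nw(t)-1)$. As $w$ is uniformly bounded, we have $\int_\Omega|\sinh Nw|\le CY^{1/2}$. On an interval $I=[s,t]$, we test with $\sinh Nw$ over $(\tau,t)$ for each $\tau\in I$. This gives
\begin{multline*}
\sup_IY+\frac N2\int_I\!\int_\Omega\cosh(Nw)|\Ds w|^2\\
\le2Y(t)+2C_2\int_I\!\int_\Omega|\sinh Nw||\Ds u_k|^2+C\sup_IY^{1/2}\int_I(\kappa_k+\kappa_j).
\end{multline*}
By Young's inequality and Proposition \ref{prop:noconc}, the last term is at most
$$\sup_IY+C\omega(|I|)\int_I(\kappa_k+\kappa_j).$$
We sum over a partition of $[0,T]$ with mesh at most $\delta$ and right endpoints $t_i\in\cG$, and obtain
$$\frac N2\iint_Q\cosh(Nw)|\Ds w|^2\le2\sum_iY(t_i)+2C_2\iint_Q|\sinh Nw||\Ds u_k|^2+C\omega(\delta).$$
As $j\to\infty$, the left side is lower semicontinuous and the right side converges. So the same inequality holds with $w=u_k-u$. Using $|\Ds u_k|^2\le2|\Ds w|^2+2|\Ds u|^2$ and the choice of $N$, we get
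$$\iint_Q|\Ds(u_k-u)|^2\le2\sum_iY(t_i)+4C_2\iint_Q|\sinh N(u_k-u)||\Ds u|^2+C\omega(\delta).$$
Letting $k\to\infty$ and then $\delta\to0$ shows that $\Ds u_k\to\Ds u$ in $L^2(Q)$. We may assume that the convergence also holds a.e.

\textit{Uniform integrability:}
We apply Lemma \ref{lem:fp} with $\phi=u_k$ and $\xi=G=C\kappa_k$, as permitted by \eqref{eq:quad}. By \eqref{eq:weighted}, $\iint_Qm_k|\Ds u_k|^2\le C$. Hence, by \eqref{eq:tail} and Lemma \ref{lem:compact}(1),
$$\sup_k\iint_Q\Phi_M(m_k)|\Ds u_k|^2\le C\sup_{k,t}\int_\Omega\Phi_M(m_k(t))+\frac CM\longrightarrow0\qquad(M\to\infty).$$
Since $m_k\le\Phi_M(m_k)+C_M$, the sequence $m_k|\Ds u_k|^2$ is uniformly integrable. It therefore converges to $m|\Ds u|^2$ in $L^1(Q)$. Along a subsequence, it converges in $L^1(\Omega)$ for a.e.\ $t$.

\textit{The fixed-point relation and the HJ equation:}
Lemma \ref{lem:static}(2) now gives
$$\mu_k(t)\to\mu(t):=\bar\mu(t,m(t),\Ds u(t))\qquad\text{for a.e.\ }t.$$
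By Lemma \ref{lem:static}(1), $\kappa_k\le C(1+\int_\Omega m_k|\Ds u_k|^2)$. Thus $\kappa_k\to\kappa(\mu)$ in $L^1(0,T)$ by Vitali's theorem. Next, $\alpha_k\to\alpha:=-D_pH(t,x,\Ds u,\mu)$ a.e. By \eqref{eq:quad} and Vitali's theorem again,
$$H_k\to H(t,x,\Ds u,\mu),\qquad m_k|\alpha_k|^2\to m|\alpha|^2\qquad\text{in }L^1(Q).$$
Together with A\ref{A:data}, this shows that $\partial_tu_k$ converges in $L^2(V')+L^1(Q)$. Hence $u\in\cW(0,T)$, and $u$ satisfies the HJ equation and the terminal condition.

\textit{The FP equation:}
Fix a test function $\phi$ satisfying \eqref{eq:test}. By \eqref{eq:weighted}, $\iint m_k|\Ds\phi|^2$ is bounded. We apply \eqref{eq:tail} with $K+1$ in place of $K$ and $G=\xi+|\alpha_k|^2$. We have
$$\iint\Phi_M(m_k)G\le\|\xi\|_{L^1}\sup_t\int_\Omega\Phi_M(m_k(t))+\iint_{\{m_k>M\}}m_k|\alpha_k|^2,$$
which tends to $0$ as $M\to\infty$, uniformly in $k$. So $m_k|\Ds\phi|^2$ is uniformly integrable, and hence so are $m_k\cP\phi$ and $m_k\alpha_k\cdot\Ds\phi$. We may therefore pass to the limit in \eqref{eq:dual}.

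The last assertion follows from Proposition \ref{prop:regimes}.
\end{proof}

\begin{remark}\label{rem:sharp}
The restriction $q\le2$ cannot be dropped, by the known eigenfunction argument for gradient blow-up \cite{Sou}. Let $\Omega$ be a ball, $\sigma=I$, $V=H^1_0$, $H=|p|^q$ with $q>2$, $g=0$ and $f=-K$. Suppose $u\in\cW(0,T)$ solves the HJ equation with $D_xu\in L^q(Q)$.

Let $\varphi>0$ be the first Dirichlet eigenfunction, with $\int\varphi=1$, and put $y=-\int u\varphi$. Since $\varphi^{-1/(q-1)}$ is integrable,
$$|y|^q\le C\|D_xu\|_{L^1}^q\le C\int_\Omega|D_xu|^q\varphi.$$
Testing with $\varphi$ therefore gives $-y'\ge c|y|^q+K/2$ for large $K$. Thus $T\le\int_\R(c|y|^q+K/2)^{-1}dy$, which is false when $K$ is large.
\end{remark}

\section{Dirichlet \& Neumann Boundary Conditions on Non-Convex Domains}\label{sec:regular}

We now return to the Laplacian and look for solutions with bounded controls. The operator $\nu\Delta$ of \cite{GR} reduces to this case by a dilation of $x$, which changes only the constants in A\ref{A:H}-\ref{A:energy} and \eqref{eq:coer}.

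\subsection{Assumptions}

In addition to A\ref{A:H}-\ref{A:energy}, we assume the following throughout this section.

\begin{assumption}\label{A:domain}
$\Omega$ is a bounded $C^{1+\beta}$ domain with $\beta\in(0,1)$, $\sigma=I$, and $V=H^1_0(\Omega)$ (resp.\ $V=H^1(\Omega)$). For all $\rho\in\fD$ we have $\|g(\cdot,\rho)\|_{C^{1+\beta}(\overline\Omega)}\le C_0$, and $g=0$ (resp.\ $D_xg\cdot\n=0$) on $\partial\Omega$. Here $\n$ is the outward unit normal.
\end{assumption}

\begin{assumption}\label{A:super}
If $q>2$, then $V=H^1(\Omega)$, $\beta>\frac{q-2}{q-1}$, condition \eqref{eq:coer} holds, and
$$|H(t,x,p,\mu)-H(t,y,p,\mu)|+|f(t,x,\rho)-f(t,y,\rho)|\le C_0|x-y|^\beta\big(|p|^q+\kappa(\mu)\big).$$
\end{assumption}

Taking $p=0$ and $\Lambda(\mu)=0$ in A\ref{A:super} bounds the H\"older seminorm of $f$.

We use the linear $C^{1+\beta}$ theory; see \cite[Chapter VI]{Lie}, in particular Theorems 6.48 and 6.49. Let $\cP w-b\cdot D_xw=h$ with $b,h$ bounded, and let $w(T)\in C^{1+\beta}(\overline\Omega)$ satisfy the boundary condition. Then $w$ satisfies the boundary condition pointwise, and
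\begin{equation}\label{eq:schauder}
\|w\|_{C^{(1+\beta)/2,1+\beta}(\overline Q)}\le C(\|b\|_\infty)\big(\|h\|_\infty+\|w(T)\|_{C^{1+\beta}}\big).
\end{equation}
For $b=0$ and small $r$, the local form of this estimate, rescaled, reads
\begin{equation}\label{eq:local}
|D_xw(t,x)|\le C\big(r^{-1}\osc_{Q_r}w+r\|h\|_\infty+\|w(T)\|_{C^{1+\beta}}\big),
\end{equation}
where $Q_r=\overline Q\cap([t,t+r^2]\times B_r(x))$.

\subsection{Estimates for $u$}

Call a solution of \eqref{eq:param} \emph{untruncated} if $\lambda>0$ and $|D_xu|\le k$. By \eqref{eq:schauder}, $D_xu$ is then continuous on $\overline Q$, and
$$\cP u+\lambda H(t,x,D_xu,\mu)=\lambda f.$$
Put $\omega_u(r)=\sup\{|u(t,x)-u(t,y)|:t\in[0,T],\ |x-y|\le r\}$.

\begin{proposition}\label{prop:modulus}
As $r\to0$, we have $\omega_u(r)=o\big(r^{\frac{q-2}{q-1}}\big)$, uniformly over all untruncated solutions and all $k,\lambda$.
\end{proposition}

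\begin{proof}
For $q<2$ the exponent is negative, and the bound on $\|u\|_\infty$ suffices.

\textit{The case $q=2$:}
By \eqref{eq:quad}, $\cP u=b_0(t,x)(|D_xu|^2+\lambda\kappa)$ with $|b_0|\le C$. Fix $\delta>0$ and $t<T$, and put $t^*=\min(t+\delta,T)$. Let $v$ solve
$$\cP v=b_0\min(|D_xv|^2,k^2)\quad\text{on }(t,t^*),\qquad v(t^*)=u(t^*).$$
This problem is solvable because the nonlinearity is bounded and Lipschitz. We have $\cP(u-v)-b\cdot D_x(u-v)=b_0\lambda\kappa$ for some bounded $b$. By \eqref{eq:mp} and Proposition \ref{prop:noconc}, $|u-v|\le C\omega(\delta)$.

Thus $|v|\le C$ and $|\cP v|\le C|D_xv|^2$, with $C$ independent of $k$. Bounded solutions of uniformly parabolic divergence-form equations with quadratic growth satisfy a H\"older estimate that depends only on such constants \cite[Theorem V.1.1]{LSU}. The estimate holds away from the time $t^*$, and up to $t^*$ if $v(t^*)$ is Lipschitz. It applies near $\partial\Omega$ after flattening the boundary and reflecting, oddly in the Dirichlet case and evenly in the Neumann case. Either $t^*-t=\delta$, or $t^*=T$ and $v(T)=\lambda g$ is Lipschitz. In both cases $|v(t,x)-v(t,y)|\le C_\delta|x-y|^\gamma$ for some $\gamma>0$. Hence
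$$\omega_u(r)\le C\omega(\delta)+C_\delta r^\gamma\qquad\text{for every }\delta>0,$$
which proves the claim.

\textit{The case $q>2$:}
It suffices to show that $\omega_u(r)\le Cr^\beta$.

\textit{Step 1: change of unknown.}
Put $C_3=2C_0+1$ and define $v$ by
$$e^v=u+\|u\|_\infty+1+C_3\lambda\int_t^T\kappa.$$
By Lemma \ref{lem:energy}, $0\le v\le C$. Moreover $D_xv\cdot\n=0$ on $\partial\Omega$, and
$$v_t+\Delta v=\lambda F(t,x,v,D_xv)-|D_xv|^2,$$
where
$$F(t,x,z,p)=e^{-z}\big(H(t,x,e^zp,\mu)-f-C_3\kappa\big).$$
We compute $F_z=e^{-z}(\ell(t,x,e^zp,\mu)+f+C_3\kappa)$. So for $0\le z\le C$, conditions \eqref{eq:coer}, A\ref{A:H} and A\ref{A:super} give
\begin{equation}\label{eq:F}
\begin{gathered}
F_z\ge c(|p|^q+\kappa),\qquad|D_pF|\le C(|p|^{q-1}+\kappa^{1/q'}),\\
|F(t,x,z,p)-F(t,y,z,p)|\le C|x-y|^\beta(|p|^q+\kappa).
\end{gathered}
\end{equation}

\textit{Step 2: a substitute for convexity.}
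Since $\partial\Omega$ is of class $C^{1+\beta}$, there is $C_\Omega>0$ such that
$$\n(x)\cdot(x-y)\ge-C_\Omega|x-y|^{1+\beta}\qquad(x\in\partial\Omega,\ y\in\overline\Omega).$$
Choose $d\in C^1_c(\R^n)$ with $d=0$ and $D_xd\cdot\n\le-1$ on $\partial\Omega$. With an even mollifier $\eta$, set
$$d_r(x)=\int d(x+rz)\eta(z)\,dz,\qquad\Theta(x,r)=r^{2\beta}\tanh\big(d_r(x)/r\big).$$
The first derivatives of $d_r(x)$ in $(x,r)$ are bounded, and the second derivatives are $O(1/r)$. Since $\tanh'$ and $\tanh''$ decay exponentially, the derivatives of $\Theta$ of order $j=0,1,2$ are $O(r^{2\beta-j})$. As $r\to0$, we have $d_r/r\to0$ and $D_xd_r\to D_xd$ uniformly on $\partial\Omega$. Hence $\n\cdot D_x\Theta\le-\frac12r^{2\beta-1}$ on $\partial\Omega$ for small $r$.

Define
$$\Psi(x,y)=r^\beta-3C_\Omega\big(\Theta(x,r)+\Theta(y,r)\big),\qquad r=|x-y|,$$
with $\Psi=0$ on the diagonal. Then
\begin{equation}\label{eq:Psi}
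\big|D^j(\Psi-|x-y|^\beta)\big|\le Cr^{2\beta-j},\qquad j=0,1,2.
\end{equation}
Let $r\le r_0$, with $r_0$ small. Then $\Psi\ge r^\beta/2$, and the partial derivative in $r$ of the expression defining $\Psi$ lies in $[0,r^{\beta-1}]$. Consequently, for $x\in\partial\Omega$ and $y\in\overline\Omega$ with $0<r\le r_0$,
\begin{equation}\label{eq:normal}
\n(x)\cdot D_x\Psi\ge-C_\Omega r^{2\beta-1}+\tfrac32C_\Omega r^{2\beta-1}>0 .
\end{equation}
The same holds with the roles of $x$ and $y$ exchanged.

\textit{Step 3: doubling the variables.}
We claim that if $r_0$ is small and then $K$ is large, depending only on the data, then
$$W(t,x,y):=v(t,x)-v(t,y)-K\Psi(x,y)\le0\qquad\text{for }x,y\in\overline\Omega,\ |x-y|\le r_0.$$
This implies the desired bound, by \eqref{eq:Psi} and symmetry.

Suppose $W$ has a positive maximum at $(\bar t,\bar x,\bar y)$, and put $\bar r=|\bar x-\bar y|>0$. For large $K$ we have $\bar r<r_0$, because $v$ is bounded, and $\bar t<T$, because $v(T)$ is uniformly Lipschitz. If $\bar x\in\partial\Omega$, then $\n\cdot D_xW<0$ by \eqref{eq:normal} and the Neumann condition, which is impossible at a maximum. So $\bar x\in\Omega$, and likewise $\bar y\in\Omega$. Therefore $D_xv(\bar t,\bar x)=KD_x\Psi$ and $D_xv(\bar t,\bar y)=-KD_y\Psi$.

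Put $Z=K\bar r^{\beta-1}$. As $W>0$ at the maximum, $Z\bar r=K\bar r^\beta\le C$. Write $p=D_xv(t,x)$ and $p'=D_xv(t,y)$. By \eqref{eq:Psi} and continuity, in a neighborhood of $(\bar t,\bar x,\bar y)$ we have
$$\tfrac\beta2Z\le|p|,|p'|\le2Z,\qquad|p-p'|\le C\bar r^\beta Z,\qquad v(t,x)-v(t,y)\ge\tfrac K2\bar r^\beta,\qquad|x-y|\le2\bar r.$$
Changing one argument at a time and using \eqref{eq:F}, we find there
$$F(t,x,v(t,x),p)-F(t,y,v(t,y),p')\ge(cK-C)\bar r^\beta(Z^q+\kappa)\ge0$$
for large $K$. In addition,
$$\big||p|^2-|p'|^2\big|\le C\bar r^\beta Z^2\le Cr_0^\beta Z/\bar r.$$

Let $R$ be the orthogonal reflection that reverses $\bar x-\bar y$, and let
$$\mathcal L=\sum_i\big(e_i\cdot D_x+Re_i\cdot D_y\big)^2.$$
This operator acts as the Laplacian on functions of $x$ alone and on functions of $y$ alone. At $(\bar x,\bar y)$ we have $\mathcal L|x-y|^\beta=-4\beta(1-\beta)\bar r^{\beta-2}$. By \eqref{eq:Psi}, if $r_0$ is small then $\mathcal L\Psi\le-2\beta(1-\beta)\bar r^{\beta-2}$ nearby. Combining these estimates, we get in the sense of distributions near $(\bar t,\bar x,\bar y)$
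$$W_t+\mathcal LW\ge\big(2\beta(1-\beta)-Cr_0^\beta\big)Z/\bar r\ge\beta(1-\beta)Z/\bar r>0,$$
provided $r_0$ is small.

Subtract $\eps(|t-\bar t|^2+|x-\bar x|^2+|y-\bar y|^2)$ from $W$, with $\eps$ small. The maximum becomes strict, and a positive lower bound persists. Now mollify with a kernel that uses only later times. The resulting smooth function satisfies the same strict inequality, and it has a local maximum relative to $\{t\ge\bar t\}$ close to $(\bar t,\bar x,\bar y)$. At that point its time derivative and its spatial Hessian are nonpositive. This contradiction proves the claim.
\end{proof}

\subsection{Gradient Estimate}

\begin{proposition}\label{prop:grad}
There is $M_0$, independent of $k$ and $\lambda$, such that $\|D_xu\|_\infty\le M_0$ for all untruncated solutions.
\end{proposition}

\begin{proof}
Let $M=\|D_xu\|_\infty\ge1$ and $h=\cP u$. By Lemma \ref{lem:static}(1) and \eqref{eq:growth}, $\|h\|_\infty\le CM^q$.

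For $x\in\overline\Omega$ and small $r$, the set $\Omega\cap B_r(x)$ contains a ball of radius $cr$. Let $\chi\ge0$ be a bump function of mass $1$ on that ball, with $\|\Delta\chi\|_{L^1}\le Cr^{-2}$. Since $\int\Delta\chi=0$, the equation gives
$$\Big|\frac d{dt}\int_\Omega u\chi\Big|\le Cr^{-2}\omega_u(r)+\|h\|_\infty.$$
Hence $\osc_{Q_r}u\le C(\omega_u(r)+r^2\|h\|_\infty)$, and \eqref{eq:local} becomes
$$M\le C_4\big(1+r^{-1}\omega_u(r)+rM^q\big).$$
For large $M$ we may take $r=M^{1-q}/(2C_4)$. Then $C_4rM^q=M/2$. By Proposition \ref{prop:modulus},
$$r^{-1}\omega_u(r)=o\big(r^{-1/(q-1)}\big)=o(M),$$
uniformly over the solutions. So $M$ is bounded.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{thm:regular}
Let $1<q<\infty$, and assume A\ref{A:H}-\ref{A:energy} and A\ref{A:domain}-\ref{A:super}. Then \eqref{eq:mfgc} has a weak solution such that $u\in C^{(1+\beta)/2,1+\beta}(\overline Q)$, the boundary condition for $u$ holds pointwise, and the control $\alpha$ is bounded.
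\end{theorem}

\begin{proof}
Take $k=M_0+1$ and consider the connected set of Lemma \ref{lem:branch}. By \eqref{eq:schauder}, the corresponding fields $p=\pi_kD_xu$ lie in a compact subset of $C(\overline Q)^n$. On this subset the $L^2$ and uniform topologies agree, so $\|p\|_\infty$ is continuous on the connected set. It vanishes when $\lambda=0$.

If $\lambda>0$ and $\|p\|_\infty<k$, then the solution is untruncated, and $\|p\|_\infty\le M_0$ by Proposition \ref{prop:grad}. Thus $\|p\|_\infty$ takes values in $[0,M_0]\cup\{k\}$. By connectedness it never exceeds $M_0$. Any point with $\lambda=1$ gives the desired solution.
\end{proof}

\begin{remark}
Suppose in addition that $\partial\Omega$ and $g(\cdot,\rho)$ are of class $C^2$ and that $m_0\in L^2$. Since $\cP u$ is bounded, linear $L^r$ theory \cite[Section IV.9]{LSU} gives $u\in W^{1,2}_r(Q)$ for large finite $r$, and $m$ solves \eqref{eq:var}. If $D_pH$ is also continuous in $(t,p,\mu)$, the proof of Lemma \ref{lem:static} shows that $\mu$ is continuous in time. We then have a strong solution in the sense of \cite{GR}, with no convexity of $\Omega$.
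\end{remark}

\section{Uniqueness}\label{sec:unique}

We use the Lasry-Lions argument, in the form given to it for MFGCs in \cite{K2}. Definition \ref{def:fp} supplies the integrability that it needs.

\begin{assumption}\label{A:fg}
For all $t$ and all $\rho_1,\rho_2\in\fD$,
$$\int_\Omega\big(f(t,x,\rho_1)-f(t,x,\rho_2)\big)(\rho_1-\rho_2)\ge0,\qquad\int_\Omega\big(g(x,\rho_1)-g(x,\rho_2)\big)(\rho_1-\rho_2)\ge0 .$$
\end{assumption}

\begin{theorem}\label{thm:unique}
Let $\Omega,\sigma,V$ be as in Section \ref{sec:prelim}, and assume A\ref{A:data}, A\ref{A:mono} and A\ref{A:fg}. Then \eqref{eq:mfgc} has at most one weak solution in the sense of Definition \ref{def:sol}.
\end{theorem}

\begin{proof}
Let $(u_i,m_i,\mu_i)$, $i=1,2$, be solutions with controls $\alpha_i$. Write $f_i=f(t,x,m_i)$ and $g_i=g(x,m_i(T))$. The function
$$R_{ij}=L(t,x,\alpha_i,\mu_j)+\alpha_i\cdot\Ds u_j+H(t,x,\Ds u_j,\mu_j)$$
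is nonnegative, and it vanishes only where $\alpha_i=\alpha_j$. Both $u_1$ and $u_2$ are test functions, so \eqref{eq:dual} gives
$$\int_\Omega m_0u_j(0)=\int_\Omega m_i(T)g_j+\iint_Qm_i\big(f_j+L(t,x,\alpha_i,\mu_j)-R_{ij}\big).$$
All terms are integrable, by the growth bounds and Definitions \ref{def:fp} and \ref{def:sol}. We add the identities with $i\ne j$ and subtract those with $i=j$. This yields
\begin{multline*}
\iint_Q(m_1R_{12}+m_2R_{21})+\int_0^T\!\!\int\big(L(t,x,\alpha,\mu_1)-L(t,x,\alpha,\mu_2)\big)\,d(\mu_1-\mu_2)\,dt\\
+\iint_Q(f_1-f_2)(m_1-m_2)+\int_\Omega(g_1-g_2)(m_1-m_2)(T)=0 .
\end{multline*}
Each of the four terms is nonnegative, so $\alpha_1=\alpha_2$ a.e.\ on $\{m_1+m_2>0\}$. Hence both densities solve the FP equation with drift $\alpha_1$. By Lemma \ref{lem:stab}, $m_1=m_2$, and then $\mu_1=\mu_2=:\mu$.

It remains to compare $u_1$ and $u_2$. If $q>2$, their gradients and $\kappa(\mu)$ are bounded, and $u_1=u_2$ by \eqref{eq:mp}.

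If $q\le2$, we use a standard convexity device; see e.g.\ \cite{BH}. Let $w=\theta u_1-u_2$ with $\theta\in(0,1)$. By convexity of $H$ and \eqref{eq:growth},
$$\cP w\le(1-\theta)\Big(H\Big(t,x,\frac{-\Ds w}{1-\theta},\mu\Big)+C_0\Big)\le K|\Ds w|^2+(1-\theta)C\kappa(\mu),$$
where $K=C/(1-\theta)$. Put $c(t)=(1-\theta)(C_0+C\int_t^T\kappa(\mu))$, so that $w(T)\le c(T)$. Let $G(z)=\int_0^z(e^{Ks_+}-1)\,ds$. Then
$$-\frac d{dt}\int_\Omega G(w-c)\le\int_\Omega(KG'-G'')(w-c)\,|\Ds w|^2\le0 .$$
Hence $w\le c$. Letting $\theta\to1$ gives $u_1\le u_2$, and equality follows by symmetry.
\end{proof}

\section{Invariance Constraints}\label{sec:inv}

Under the invariance constraints of \cite{PR,GR}, the players never reach the boundary, and no boundary condition is imposed. The condition used there is a one-sided bound on the normal component of the drift, uniform in $p$. We treat a different situation, in which the control is unbounded but acts through a diffusion that degenerates at the boundary. Consider
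\begin{equation}\label{eq:inv}
\begin{cases}
-u_t-\sum_{i,j}a_{ij}\partial_{ij}^2u+H(t,x,\Ds u,\mu)=f(t,x,m),\\
m_t-\sum_{i,j}\partial^2_{ij}(a_{ij}m)-\nabla\cdot\big(m\,\sigma D_pH(t,x,\Ds u,\mu)\big)=0,
\end{cases}
\end{equation}
together with the last two lines of \eqref{eq:mfgc}. Let $\Omega$ be any bounded open set, and let $d_\Omega$ be the distance to $\partial\Omega$. We assume that $a$ is locally Lipschitz and that
\begin{equation}\label{eq:invcond}
|\sigma D_xd_\Omega|\le Cd_\Omega\ \text{ a.e.},\qquad\sum_i\partial_ia_{ij}=(\sigma b)_j\ \text{ for some }b\in L^\infty(\Omega)^n .
\end{equation}
For example, \eqref{eq:invcond} holds when $\sigma=s(x)I$ with $s$ Lipschitz, positive in $\Omega$ and zero on $\partial\Omega$.

Put $\tau(x,\alpha)=(x,\alpha+b(x))$. In terms of $\hat\mu=\tau^{-1}\#\mu$, System \eqref{eq:inv} is System \eqref{eq:mfgc} with the Hamiltonian
$$\hat H(t,x,p,\hat\mu)=H(t,x,p,\tau\#\hat\mu)+b(x)\cdot p .$$
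We define weak solutions of \eqref{eq:inv} through this identification.

\begin{corollary}\label{cor:inv}
Let $\Omega$ be bounded, let $\sigma$ be as in Section \ref{sec:prelim} with $a$ locally Lipschitz, and assume \eqref{eq:invcond}. Then $V=H^1_\sigma$ is the only admissible space. If A\ref{A:H}-\ref{A:energy} hold with $q\le2$, then \eqref{eq:inv} has a weak solution, and $\int_\Omega m(t)=1$ for all $t$. If A\ref{A:mono} and A\ref{A:fg} also hold, this solution is unique.
\end{corollary}

\begin{proof}
Let $\chi_\eps=\min(1,(d_\Omega/\eps-1)_+)$. By \eqref{eq:invcond}, $|\Ds\chi_\eps|\le C\mathbf 1_{\{d_\Omega\le2\eps\}}$. So $\chi_\eps v\to v$ in $H^1_\sigma$ for every $v\in H^1_\sigma$, and mollification shows that $C_c^\infty(\Omega)$ is dense. Hence $V=H^1_\sigma$. This space contains $1$, so $\fD$ consists of probability densities.

The map $\hat\mu\mapsto\tau\#\hat\mu$ is a homeomorphism of $\fM$. This follows from Lusin's theorem, because convergence in $\fM$ includes $L^1$ convergence of the first marginals. The change of variables alters $\kappa$ by at most a constant factor. It preserves $\ell$, the value $H(t,x,0,\mu)$, the fixed-point relation and the monotonicity of the Lagrangian. Thus $\hat H$ inherits the assumptions made on $H$, and Theorems \ref{thm:rough} and \ref{thm:unique} apply.
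\end{proof}

\end{document}
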